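# Nonparametric Control Koopman Operators over Infinite Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bevanda et al. showed that finite-rank operators between reproducing kernel Hilbert spaces (RKHSs) approximate one step of a control Koopman operator up to a representation bias. We determine the optimal error when such an operator is iterated, uniformly over observables, input sequences and all horizons. The result holds for every continuous system on compact sets, in the mean-square and in the supremum norm. For universal kernels, the optimal error is a geometric quantity that we call the memory radius. Finite-rank models approach it for every pair of universal kernels. No finite-rank model that stays bounded under small errors in the lifted input does better, and for a generic control kernel no finite-rank model does better at all. In the supremum norm, the radius vanishes exactly when the system is incrementally stable and forgets the middle of long input sequences. This class is strictly larger than the fading-memory class.

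**Index Terms**—Koopman operators, nonlinear control systems, reproducing kernel Hilbert spaces, state-affine systems, fading memory.

## I. Introduction

Operator models of nonlinear control systems are fitted to one time step and then iterated over many. Their basic approximation result in RKHSs is Theorem 2 of Bevanda et al. [1], which builds on Mollenhauer and Koltai [2]. It states that a finite-rank operator can bring the one-step error, measured in operator norm into $L^2$, arbitrarily close to a representation bias. The bias vanishes for universal kernels. This paper determines how much of that accuracy survives iteration.

*Error bounds for Koopman-based control models:* Uniform one-step bounds in terms of a fill distance are available for kernel EDMD [3] and for bilinear surrogates [4]. Recent work treats exact bilinear representations on Sobolev-type RKHSs [5], one-step learning rates for finite input sets [6], and error decompositions for the estimator of [1] as an inverse problem [7]. In [8], the accumulation of errors is avoided by learning horizon-dependent predictors. Exact finite-dimensional embeddings are studied in [9], [10]. These results do not identify the best error of one iterated model over an unbounded horizon.

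*Approximation over long horizons:* On finite horizons, the universality of bilinear and state-affine systems is classical [11], [12]. On infinite horizons, the standard hypothesis is fading memory. It was used by Boyd and Chua [13], applied to state-affine systems by Grigoryeva and Ortega [14], and recently related to incremental input-to-state stability in [15]. Exact state-affine realizations of forgetful systems, possibly of infinite dimension, are developed in [16]. In the converse direction, Wang and Li [17] show that approximation which is stable under weight perturbations forces decaying memory for certain state-space networks. Liu, Ozay and Sontag [18] show that multiple limit sets obstruct continuous linear embeddings. Table I places our result among the approximation theorems.

**Table I.** Approximation results for iterated finite-dimensional models.

| Result | Horizon | Systems | Conclusion |
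|---|---|---|---|
| [1, Thm. 2] | one step | bounded Koopman operator | optimal error in $L^2$ |
| [11], [12] | finite | continuous | density |
| [13], [14] | infinite | fading memory | density |
| This paper | finite and infinite | continuous | optimal error in $L^2$ and in the supremum norm |

*Our approach:* We show that a robustly bounded model sees, asymptotically, only three features of a long input sequence: its beginning, its end, and an almost periodic function of its length. The closest earlier idea comes from automata theory. Rabin [19] and Maass and Sontag [20] showed that positive stochastic models recognize only properties of the last few letters of a word. Our Doeblin-type splitting follows that line. Our matrices have arbitrary signs, however, and their products may oscillate forever and retain early inputs.

*Contribution:* We prove the following.

1. Theorem 1 gives the optimal finite-rank error at every horizon $H\le\infty$. For the spaces used by the predictors of [1], the case $H=1$ recovers [1, Thm. 2], without its boundedness assumption on the Koopman operator. For universal kernels and $H=\infty$, the optimum among models with a stability margin is the memory radius $\varrho$.
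2. Theorem 2 characterizes the systems with $\varrho=0$ in the supremum norm.
3. Theorem 3 removes the margin requirement for generic control kernels.

Section VI shows that the lower bound can fail if both the margin and genericity are dropped. It also gives an analytic, incrementally stable system that cannot be approximated with any control kernel. Like [1, Thm. 2], these are approximation results. We do not claim rank bounds or finite-sample rates.

*Notation:* $\mathbb T$ is the unit circle. $\mathbb U^*$ is the set of finite words $w=u_1\cdots u_k$ over $\mathbb U$, including the empty word, and $|w|=k$. The kernels $k_X,k_U$ have real RKHSs $\mathcal H_X,\mathcal H_U$ and feature maps $\phi_X,\phi_U$. A kernel on a compact set is *universal* if its RKHS is dense in the continuous functions. Finite-rank operators are understood to be bounded, so they are Hilbert–Schmidt. Matrices carry the spectral norm, and products of matrices include the empty product.

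*Organization:* Section II states the problem. Section III describes the structure of iterated finite-rank operators. Section IV proves the approximation theorems, and Section V treats generic kernels. Section VI contains examples, and Section VII concludes.

## II. Preliminaries and Problem Statement

### A. Modeling Paradigms

*State-space:* Let $\mathbb X\subset\mathbb R^{n_x}$ and $\mathbb U\subset\mathbb R^{n_u}$ be nonempty and compact, and put $\mathbb Z=\mathbb X\times\mathbb U$. Consider

$$x_{k+1}=f(x_k,u_k),\qquad f:\mathbb Z\to\mathbb X\ \text{continuous}.$$

For $w=u_1\cdots u_k$, let $f_w:\mathbb X\to\mathbb X$ apply these inputs in order, and put $F_w=f_w\circ f$. Thus $F_w(x_0,u_0)=x_{k+1}$.

*Operator-theoretic:* An observable $y\in\mathcal H_X$ evolves by $T_wy=y\circ F_w$. For the empty word, this is the restricted control Koopman operator $\mathcal T$ of [1].

**Assumption 1.** The kernels $k_X,k_U$ are continuous, and $\dim\mathcal H_X=\infty$.

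This assumption is in force throughout. As in [1, Prop. 1], a model is an operator

$$G:\mathcal H_X\to\mathcal H_Z:=\mathcal H_X\oplus(\mathcal H_U\otimes\mathcal H_X).$$

For $v\in\mathcal H_U$, define $S_v:\mathcal H_Z\to\mathcal H_X$ by $S_v(g,h\otimes g')=g+\langle h,v\rangle g'$. We read $\psi\in\mathcal H_Z$ as the function $\psi(x,u)=(S_{\phi_U(u)}\psi)(x)$. These functions form the RKHS of $k_X(1+k_U)$. The direct sum is external, so a model specifies its autonomous and input-dependent parts separately.

The *rollout* of $G$ along lifted inputs $v_1,\dots,v_k$ is

$$G[v_1,\dots,v_k]=G\,S_{v_1}G\cdots S_{v_k}G .$$

We write $G_w$ when $v_i=\phi_U(u_i)$. This is the recursion implemented by [1, Alg. 2].

### B. Problem Statement

Fix $\mathcal Y=C(\mathbb Z)$, or $\mathcal Y=L^2_\nu(\mathbb Z)$ for a Borel probability measure $\nu$. Operators with values in $\mathcal H_Z$ or $C(\mathbb Z)$ are measured in operator norm into $\mathcal Y$. For $1\le H\le\infty$, the error up to horizon $H$ is

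$$\mathsf E_H(G)=\sup_{|w|<H}\|T_w-G_w\|.$$

For $\mathcal Y=L^2_\nu$, the quantity $\mathsf E_1$ is the error in [1, Thm. 2]. For $\mathcal Y=C(\mathbb Z)$, the bound $\mathsf E_\infty(G)\le\delta$ means that

$$|y(x_{k+1})-(G_{u_1\cdots u_k}y)(x_0,u_0)|\le\delta\|y\|_{\mathcal H_X}$$

for all observables, initial states, inputs and times.

For $\eta\ge0$, let $V_\eta$ be the closed $\eta$-neighborhood of $\phi_U(\mathbb U)$ in $\mathcal H_U$.

**Definition 1.** A model has a *margin* if, for some $\eta>0$, its rollouts along all finite sequences in $V_\eta$ are uniformly bounded.

A margin asks only that sufficiently small errors in the lifted input do not make the predictions diverge. It requires neither decay nor accuracy under these errors. For the linear control kernel, it means boundedness when the inputs slightly exceed $\mathbb U$.

We seek the infimum of $\mathsf E_H(G)$ over finite-rank models, and the systems for which it is zero.

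## III. Iterating Finite-Rank Operators

### A. Equivalence with state-affine models

A *state-affine model* $(O,A,C)$ consists of bounded linear maps $C:\mathcal H_X\to\mathbb R^N$ and $O:\mathbb R^N\to\mathcal H_Z$ and a continuous affine map $A:\mathcal H_U\to\mathbb R^{N\times N}$. Write $A_u=A(\phi_U(u))$ and $A_w=A_{u_1}\cdots A_{u_k}$. The model is *product bounded on* $V_\eta$ if the products of the matrices $A(v)$, $v\in V_\eta$, are uniformly bounded.

In a rollout, the single operator $G$ plays the roles of $O$, $A$ and $C$. The first lemma shows that this costs no accuracy.

**Lemma 1 (Realization).** Let $(O,A,C)$ be product bounded on $V_\eta$, where $\eta\ge0$, and let $\varepsilon>0$. There is a model $G$ of rank at most $N$, with uniformly bounded rollouts over $V_\eta$, such that $\sup_w\|G_w-OA_wC\|<\varepsilon$.

*Proof.* Let $M$ bound the products, and choose $\tau\in(0,1)$ with $\tau M\|O\|<\varepsilon/2$.

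The space $\ker C$ is infinite-dimensional. An orthonormal sequence in it tends weakly to zero. Since $\phi_X(\mathbb X)$ is compact, the sequence also tends to zero uniformly on $\mathbb X$. Hence, for every $\gamma>0$, there is an isometry $J:\mathbb R^N\to\ker C$ with $\|Jc\|_\infty\le\gamma|c|$. Put $C'=C+\tau J^*$, so that $C'J=\tau I$.

Every continuous affine map from $\mathcal H_U$ into a finite-dimensional subspace of $\mathcal H_X$ has the form $v\mapsto S_v\psi$. We can therefore define a linear map $\Delta:\mathbb R^N\to\mathcal H_Z$ by

$$S_v\Delta=\tau^{-1}J\big(A(v)-C'S_vO\big).$$

Set $G=(O+\Delta)C'$. Then $C'S_v(O+\Delta)=A(v)$ exactly, so

$$G[v_1,\dots,v_k]=(O+\Delta)A(v_1)\cdots A(v_k)C'.$$

These rollouts are uniformly bounded over $V_\eta$. As $\|C'\|\le\|C\|+1$, we have $\|\Delta c\|_\infty\le c_1\gamma|c|/\tau$ with $c_1$ independent of $\gamma$. Thus

$$\|G_w-OA_wC\|\le\tau M\|O\|+c_1\gamma M(\|C\|+1)/\tau .$$

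Choosing $\gamma$ small completes the proof. ∎

The converse uses the standard reduction to a span-reachable and observable realization [21].

**Lemma 2 (Reduction).** Let $G$ have finite rank and uniformly bounded rollouts over $V_\eta$, where $\eta\ge0$. Then $G_w=OA_wC$, as operators into $\mathcal Y$, for a state-affine model that is product bounded on $V_\eta$.

*Proof.* Factor $G=\tilde O\tilde C$ through some $\mathbb R^r$ and put $\tilde A(v)=\tilde CS_v\tilde O$. Then

$$G[v_1,\dots,v_k]=\tilde O\tilde A(v_1)\cdots\tilde A(v_k)\tilde C. \tag{1}$$

Let $\mathcal P$ be the set of products of the $\tilde A(v)$, $v\in V_\eta$. Define

$$\mathcal R=\operatorname{span}\{\Pi\tilde Cy:\Pi\in\mathcal P,\ y\in\mathcal H_X\},\qquad \mathcal N=\{c\in\mathcal R:\tilde O\Pi c=0\text{ in }\mathcal Y\text{ for all }\Pi\in\mathcal P\}.$$

Both spaces are invariant under $\mathcal P$. If they coincide, the zero model suffices. Otherwise, let $Q$ be the orthogonal projector onto $\mathcal R\ominus\mathcal N$. With this state space, take $O=\tilde O$, $A(v)=Q\tilde A(v)$ and $C=Q\tilde C$. On $\mathcal R$ we have $Q\Pi Q=Q\Pi$, and $\tilde O\Pi Q=\tilde O\Pi$ as maps into $\mathcal Y$. So the products of the $A(v)$ are the maps $Q\Pi$, and the rollouts are unchanged.

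By finite dimensionality, finitely many vectors $Q\Pi'_j\tilde Cy_j$ span the state space. Likewise, finitely many $\Pi_i$ make $c\mapsto\sum_i\|\tilde O\Pi_ic\|_{\mathcal Y}$ a norm on it. In this norm, $Q\Pi$ sends the $j$th spanning vector to a vector of size $\sum_i\|\tilde O\Pi_i\Pi\Pi'_j\tilde Cy_j\|_{\mathcal Y}$. By (1), this is bounded uniformly in $\Pi$. ∎

### B. What a bounded model can remember

By multilinearity, passing to the convex hull of a set of matrices preserves a bound on its products. The next lemma is the source of both general lower bounds.

**Lemma 3 (Forgetting the middle).** Let $\mathcal K\subset\mathbb R^{N\times N}$ be convex, with all products of its elements bounded by $M$. Let $A_*$ lie in its relative interior. Let $\Lambda_*$ be the set of unimodular eigenvalues of $A_*$, with spectral projectors $P_\lambda$. Put

$$P=\sum_{\lambda\in\Lambda_*}P_\lambda,\qquad s_\ell=\|A_*^\ell(I-P)\|,\qquad \mathcal K_\theta=\theta A_*+(1-\theta)\mathcal K\quad(0<\theta<1).$$

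1. We have $s_\ell\to0$, and every product $\Pi$ of $n$ elements of $\mathcal K$ satisfies $P\Pi P=A_*^nP=\sum_\lambda\lambda^nP_\lambda$.
2. Let $\Pi_a,\Pi_b,\Pi,\Pi'$ be products of elements of $\mathcal K$. Suppose that $\Pi_a$ and $\Pi_b$ each contain $j$ disjoint runs of $\ell$ consecutive factors from $\mathcal K_\theta$, and that $\Pi,\Pi'$ have the same number of factors. Then

$$\|\Pi_a(\Pi-\Pi')\Pi_b\|\le4M^2s_\ell+4M(1-\theta^\ell)^j. \tag{2}$$

*Proof.* 1) The matrix $A_*$ is power bounded. Its eigenvalues therefore lie in the closed unit disc, and the unimodular ones are semisimple. This gives $s_\ell\to0$ and the formula for $A_*^nP$.

Let $\mathcal S$ be the closed convex hull of all products. It is a semigroup bounded by $M$. Choose $n_i\to\infty$ with $\lambda^{n_i}\to1$ for all $\lambda\in\Lambda_*$. Then $\mathcal S$ contains

$$P=\lim_iA_*^{n_i}\qquad\text{and}\qquad R_n:=\sum_\lambda\lambda^{-n}P_\lambda=\lim_iA_*^{n_i-n}.$$

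We may assume $P\ne0$ and $n\ge1$. Since $A_*$ is relatively interior, each factor $K_i$ of $\Pi$ occurs in a decomposition $A_*=t_iK_i+(1-t_i)K_i'$ with $0<t_i<1$ and $K_i'\in\mathcal K$. Multiplying these identities gives $A_*^n=t\Pi+(1-t)\Pi''$ with $0<t<1$ and $\Pi''\in\mathcal S$. Hence

$$P=tQ+(1-t)Q',\qquad Q=R_n\Pi P\in\mathcal S,\quad Q'=R_n\Pi''P\in\mathcal S .$$

Both $Q$ and $Q'$ act on the range of $P$ and are power bounded, so their traces are at most $\operatorname{rank}P$. Taking traces forces $\operatorname{tr}Q=\operatorname{rank}P$. All eigenvalues of $Q$ on that range are then $1$, and power boundedness gives $Q=P$. Multiplying by $A_*^n$ yields $P\Pi P=A_*^nP$.

2) Each factor in the given runs has the form $\theta A_*+(1-\theta)K$ with $K\in\mathcal K$. Replace these factors independently, by $A_*$ with probability $\theta$ and by $K$ otherwise. The expectation of the resulting random matrix is $\Pi_a(\Pi-\Pi')\Pi_b$, and its norm is always at most $2M$.

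Except with probability at most $2(1-\theta^\ell)^j$, both outer products contain a run equal to $A_*^\ell$. The random matrix is then $\Pi_1A_*^\ell\,\Xi\,A_*^\ell\Pi_2$, where $\Pi_1,\Pi_2$ are products and $\Xi$ is a difference of two products of equal length. By part 1, $P\Xi P=0$. Therefore

$$A_*^\ell\,\Xi\,A_*^\ell=A_*^\ell(I-P)\,\Xi\,A_*^\ell+A_*^\ell P\,\Xi\,(I-P)A_*^\ell .$$

Since $P\in\mathcal S$, each term has norm at most $2M^2s_\ell$ after multiplication by $\Pi_1$ and $\Pi_2$. Taking expectations proves (2). ∎

The lemma suggests the following class of predictors.

**Definition 2.** Let $p,q\ge0$, $h_1,\dots,h_{p+q}\in\mathbb R+\mathcal H_U$ and $\lambda\in\mathbb T\cup\{0\}$. The associated *monomial* is

$$e(u_1\cdots u_k)=\prod_{i=1}^ph_i(u_i)\;\cdot\;\lambda^{k-p-q}\;\cdot\;\prod_{i=1}^qh_{p+i}(u_{k-q+i})$$

for $k\ge p+q$, and zero for shorter words. Here $0^0=1$. Let $\mathcal W$ consist of the real parts of finite complex combinations of monomials. A *window predictor* is a finite sum $W_w=\sum_ie_i(w)D_i$ with $e_i\in\mathcal W$ and finite-rank $D_i:\mathcal H_X\to\mathcal H_Z$.

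Monomials with $\lambda=0$ are supported on words of one length. It follows that $\mathcal W$ is closed under multiplication by the indicator of $\{|w|=k\}$.

**Lemma 4 (Window predictors).**

1. Every window predictor equals $OA_wC$ for a state-affine model that is product bounded on every $V_\eta$.
2. For $H<\infty$, every state-affine model agrees with a window predictor on $\{|w|<H\}$.
3. If $(O,A,C)$ is product bounded on $V_\eta$ for some $\eta>0$, then $w\mapsto OA_wC$ is a uniform limit on $\mathbb U^*$ of window predictors.

*Proof.* 1) Write $h_i=c_i+g_i$ with $g_i\in\mathcal H_U$. Consider the matrix indexed by $0,\dots,p+q$ whose $(i-1,i)$ entry is $c_i+\langle g_i,v\rangle$, whose $(p,p)$ entry is $\lambda$, and whose other entries vanish. Its graph has at most one path of a given length between two given indices. Every nonzero entry of a product is thus a power of $\lambda$ times at most $p+q$ factors, each bounded on $V_\eta$. Along $w$, the $(0,p+q)$ entry is $e(w)$. Now identify $\mathbb C$ with $\mathbb R^2$, split each $D_i$ into rank-one terms, and take a direct sum.

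2) On words of length $k$, the entries of $A_w$ are sums of monomials with $p=k$, $q=0$ and $\lambda=0$.

3) Put $\mathcal K=\operatorname{conv}A(V_\eta)$. Fix $v_*\in\phi_U(\mathbb U)$ and let $A_*=A(v_*)$. The set $V_\eta$ contains a ball around $v_*$, so $A_*$ is relatively interior to $\mathcal K$. For small $\theta>0$, we have $(\phi_U(u)-\theta v_*)/(1-\theta)\in V_\eta$ for all $u$. Hence every $A_u$ lies in $\mathcal K_\theta$.

Given $\varepsilon>0$, choose $\ell$ and then $j$ so that the right side of (2) is at most $\varepsilon$. Write $w=amb$ with $|a|=|b|=j\ell$. Comparing $A_m$ with $A_*^{|m|}$ gives

$$\Big\|A_{amb}-\sum_{\lambda\in\Lambda_*}\lambda^{|m|}A_aP_\lambda A_b\Big\|\le\varepsilon+M^2s_{|m|}. \tag{3}$$

The entries of the sum, extended by zero to shorter words, belong to $\mathcal W$. The right side is at most $2\varepsilon$ except at finitely many lengths. At those lengths and on the shorter words, use the exact expression from part 2 instead. ∎

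## IV. Infinite-Horizon Control Koopman Operator Approximations

### A. The optimal error

Define the *representation bias at horizon* $H$ by

$$\mathsf B_H=\inf_{W}\ \sup_{|w|<H}\|T_w-W_w\|,$$

where $W$ ranges over window predictors. For universal kernels, we will express it through the trajectories and the state kernel alone.

**Definition 3.** Let $L\ge1$ be an integer and $\Lambda\subset\mathbb T$ a finite set. The $(L,\Lambda)$-*signature* of $w=u_1\cdots u_k$, where $k\ge2L$, is

$$\sigma(w)=\big(u_1,\dots,u_L,\ (\lambda^k)_{\lambda\in\Lambda},\ u_{k-L+1},\dots,u_k\big).$$

The *cell* of $w$ consists of the words of length at least $2L$ whose signatures differ from $\sigma(w)$ by less than $1/L$ in each entry. Its Chebyshev radius is

$$r_{L,\Lambda}(w)=\inf_D\ \sup_{w'\in\operatorname{cell}(w)}\|T_{w'}-D\|,$$

where $D:\mathcal H_X\to\mathcal Y$ ranges over compact operators. The *memory radius* is

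$$\varrho=\inf_{L,\Lambda}\ \sup_{|w|\ge2L}r_{L,\Lambda}(w).$$

Thus $\varrho$ measures the uncertainty about the state that remains when the early inputs, the recent inputs and finitely many clocks are known. It does not depend on $k_U$. Cells shrink as $L$ and $\Lambda$ increase.

By the Arzelà–Ascoli theorem, every $T_w$ is compact. The reproducing property gives

$$\|T_w-T_{w'}\|\le\sup_{z\in\mathbb Z}\|\phi_X(F_w(z))-\phi_X(F_{w'}(z))\|, \tag{4}$$

with equality for $\mathcal Y=C(\mathbb Z)$. In particular, $w\mapsto T_w$ is continuous on each $\mathbb U^k$.

**Theorem 1 (Optimal accuracy at every horizon).** Let Assumption 1 hold, and let $1\le H\le\infty$.

1. For every $\delta>0$, there is a finite-rank $G$ with a margin such that $\mathsf E_H(G)<\mathsf B_H+\delta$.
2. Every finite-rank $G$ satisfies $\mathsf E_H(G)\ge\mathsf B_H$, provided that $H<\infty$ or that $G$ has a margin.
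3. If $k_X$ and $k_U$ are universal, then $\mathsf B_H=0$ for $H<\infty$, and $\mathsf B_\infty=\varrho$. Moreover, for every $\delta>0$ and $H<\infty$, a single finite-rank $G$ with a margin satisfies both

$$\mathsf E_H(G)<\delta\qquad\text{and}\qquad\varrho\le\mathsf E_\infty(G)<\varrho+\delta .$$

*Proof.* 1) Choose a window predictor with error below $\mathsf B_H+\delta/2$. Apply Lemma 4(1), and then Lemma 1 with $\eta=1$ and $\varepsilon=\delta/2$.

2) For $H<\infty$, use (1) and Lemma 4(2). If $G$ has a margin, Lemmas 2 and 4(3) show that $w\mapsto G_w$ is a uniform limit of window predictors. In both cases, $\mathsf B_H\le\mathsf E_H(G)$.

3) By universality, $\mathcal H_Z$ is dense in $\mathcal Y$. Every compact operator on the Hilbert space $\mathcal H_X$ with values in $\mathcal Y$ is therefore a norm limit of finite-rank operators into $\mathcal H_Z$.

*Upper bound.* Fix $\varepsilon>0$ and $H<\infty$. Choose $(L,\Lambda)$ with $2L\ge H$ and $\sup_wr_{L,\Lambda}(w)<\varrho+\varepsilon$. Let $\Sigma$ be the closure of the set of signatures in the compact space $\Omega=\mathbb U^L\times\mathbb T^\Lambda\times\mathbb U^L$, equipped with the maximum metric.

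Cover $\Sigma$ by finitely many open balls of radius $1/L$ centered at signatures $\sigma(w_i)$. Take continuous functions $\chi_i\ge0$ on $\Omega$, supported in these balls, whose sum is one on $\Sigma$. Choose finite-rank $D_i:\mathcal H_X\to\mathcal H_Z$ within $\varrho+\varepsilon$ of every $T_w$ with $w\in\operatorname{cell}(w_i)$. By convexity,

$$\Big\|T_w-\sum_i\chi_i(\sigma(w))D_i\Big\|\le\varrho+\varepsilon\qquad(|w|\ge2L).$$

Consider products of one $\mathcal H_U$-function of each letter and one character of $\mathbb T^\Lambda$. By universality of $k_U$ and the Stone–Weierstrass theorem, they span a dense subspace of $C(\Omega;\mathbb C)$. Composed with $\sigma$, each is a multiple of a monomial with $p=q=L$. Approximating the $\chi_i$ thus gives a window predictor that vanishes for $|w|<2L$ and has error at most $\varrho+2\varepsilon$ on longer words.

For each $k<2L$, apply the same argument to the continuous map $w\mapsto T_w$ on $\mathbb U^k$, using small balls and monomials with $\lambda=0$. This gives a window predictor supported on $\mathbb U^k$, with error at most $2\varepsilon$ there. Adding these predictors proves $\mathsf B_H=0$ and $\mathsf B_\infty\le\varrho$. Lemmas 4(1) and 1 turn their sum into a model with a margin that satisfies both upper bounds.

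*Lower bound.* Let $W$ be a window predictor. Let $L_0\ge1$ bound all its indices $p,q$, and let $\Lambda$ contain its nonzero parameters $\lambda$. For $|w|>2L_0$, the operator $W_w$ is a fixed, uniformly continuous function of the $(L_0,\Lambda)$-signature. Its oscillation on $(L,\Lambda)$-cells therefore tends uniformly to zero as $L\to\infty$. Taking $W_w$ as the center for the cell of $w$ gives $\varrho\le\sup_w\|T_w-W_w\|$. Hence $\varrho\le\mathsf B_\infty$, and part 2 completes the proof. ∎

**Remark 1 (One step).** Let $\mathcal Y=L^2_\nu$, and let $P_{\mathcal H_Z}$ project onto the closure of $\mathcal H_Z$. At the empty word, a window predictor is an arbitrary finite-rank operator into $\mathcal H_Z$. Such operators approximate the compact operator $P_{\mathcal H_Z}\mathcal T$ and are annihilated by $I-P_{\mathcal H_Z}$. Hence $\mathsf B_1=\|(I-P_{\mathcal H_Z})\mathcal T\|$, which is the bias in [1, Thm. 2].

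### B. Arbitrary accuracy for all time

Put $d(w,w')=\sup_{z\in\mathbb Z}|F_w(z)-F_{w'}(z)|$. We consider two properties of the system.

- **(S) Incremental stability.** The family $\{F_w:w\in\mathbb U^*\}$ is equicontinuous on $\mathbb Z$.
- **(F) Forgetting the middle.** As $L\to\infty$,

$$\sup\{d(amb,am'b):|a|=|b|=L,\ |m|=|m'|\}\to0 .$$

We use the Jacobs–de Leeuw–Glicksberg theorem [22] in the following form. Let $K$ be a linear contraction on a complex Banach space, and suppose that all its orbits are relatively compact. Then the space is the direct sum of $\{y:K^ny\to0\}$ and the closed span of the eigenvectors with unimodular eigenvalues.

**Theorem 2 (Arbitrary accuracy).** Let Assumption 1 hold with universal kernels, and let $\mathcal Y=C(\mathbb Z)$. The following are equivalent.

1. For every $\delta>0$, some finite-rank $G$ with a margin has $\mathsf E_\infty(G)<\delta$.
2. The memory radius $\varrho$ is zero.
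3. Conditions (S) and (F) hold.

*Proof.* Theorem 1 shows that 1) and 2) are equivalent. Universality makes $\phi_X$ injective, so $\phi_X$ and its inverse are uniformly continuous. A Chebyshev radius lies between half the diameter and the diameter. By (4), statement 2) thus says that, for each $\varepsilon>0$, some $(L,\Lambda)$ makes the $d$-diameter of every cell at most $\varepsilon$.

*2) implies 3).* The words $amb$ and $am'b$ in (F) have the same signature once $|a|=|b|\ge L$. This gives (F). Finitely many cells cover the words of length at least $2L$, and the shorter words give a compact set of maps $F_w$. So $\{F_w\}$ is totally bounded in the supremum metric, and hence equicontinuous.

*3) implies 2).* Fix $\varepsilon>0$ and $u_*\in\mathbb U$. Let $g=f(\cdot,u_*)$, which maps the compact set $\mathbb X_+=f(\mathbb Z)$ into itself. By (F), there is $L_0$ such that

$$\|F_{amb}-f_b\circ g^{|m|}\circ F_a\|_\infty\le\varepsilon\qquad(|a|=|b|=L_0). \tag{5}$$

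Choose $\varepsilon'>0$ so that $|f_b(x)-f_{b'}(x')|\le\varepsilon$ whenever $b,b'\in\mathbb U^{L_0}$ are letterwise $\varepsilon'$-close and $|x-x'|\le3\varepsilon'$.

By (S), the maps $g^n\circ f$ form a totally bounded set. So do the restrictions of $g^n$ to $\mathbb X_+$. The contraction $y\mapsto y\circ g$ on $C(\mathbb X_+;\mathbb C)$ therefore has relatively compact orbits. Apply the Jacobs–de Leeuw–Glicksberg theorem to the coordinate functions. We obtain a finite set $\Lambda\subset\mathbb T$, continuous maps $c_\lambda:\mathbb X_+\to\mathbb C^{n_x}$ and an integer $n_0$ with

$$\sup_{\mathbb X_+}\Big|g^n-\sum_{\lambda\in\Lambda}\lambda^nc_\lambda\Big|\le\varepsilon'\qquad(n\ge n_0).$$

Let $amb$ and $a'm'b'$ lie in one $(L,\Lambda)$-cell, with outer parts of length $L_0\le L$. Then $|m|,|m'|\ge2L-2L_0$. Corresponding outer letters differ by less than $2/L$, and so do $\lambda^{|m|}$ and $\lambda^{|m'|}$. The maps $(a,z)\mapsto c_\lambda(F_a(z))$ are uniformly continuous. For large $L$, independently of the cell, it follows that

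$$\|g^{|m|}\circ F_a-g^{|m'|}\circ F_{a'}\|_\infty\le3\varepsilon'.$$

If also $2/L\le\varepsilon'$, then (5) gives $d(amb,a'm'b')\le3\varepsilon$. ∎

**Remark 2 (Fading memory).** Suppose that $\sup_{|w|=L}\operatorname{diam}f_w(\mathbb X)\to0$, as for every uniform contraction. Then (F) follows from the last $L$ inputs alone. Condition (S) also holds, since long words give maps of small oscillation and short words give a compact family. This is the fading-memory situation of [13], [14]. Section VI-A shows that Theorem 2 covers strictly more.

**Remark 3 (Necessity of (S) without a margin).** If a finite-rank model has $\mathsf E_\infty(G)<\infty$, then (1) places all $G_w$ in a bounded subset of a finite-dimensional space. Arbitrary accuracy therefore makes $\{T_w\}$ totally bounded. For universal $k_X$ and $\mathcal Y=C(\mathbb Z)$, this implies (S), whatever the control kernel.

## V. Generic Control Kernels

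Let $\mathfrak K$ be the set of continuous positive semidefinite kernels on $\mathbb U$. It is a complete metric space under the supremum norm.

**Theorem 3 (Optimality among all finite-rank models).** Let $k_X$ be universal and satisfy Assumption 1, and suppose that $\mathbb U$ has no isolated points. For every system $f$ and either choice of $\mathcal Y$, there is a dense $G_\delta$ set of kernels $k_U\in\mathfrak K$, all universal, for which

$$\inf_{G\text{ of finite rank}}\mathsf E_\infty(G)=\varrho .$$

*Proof.* *Step 1: locating the worst inputs.* Let $\Gamma_{L,\Lambda}\subset\mathbb U^{\mathbb N}\times\mathbb U^{\mathbb N}$ consist of the pairs $(\alpha,\beta)$ for which some word $w$, with $|w|\ge2L$, begins with $\alpha_1\cdots\alpha_L$, ends with $\beta_L\cdots\beta_1$, and satisfies

$$r_{L,\Lambda}(w)\ge\varrho-1/L. \tag{6}$$

These sets are nonempty and decrease as $L$ and $\Lambda$ increase. By compactness, their closures have a common point $(\alpha,\beta)$. Thus, for every $(L,\Lambda)$, there is a word satisfying (6) whose first and last $L$ letters are within $1/L$ of those prescribed by $\alpha$ and $\beta$.

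Let $\alpha^\circ$ and $\beta^\circ$ be subsequential limits of the successive left shifts of $\alpha$ and $\beta$. Every initial block of $\alpha^\circ$ is approximated arbitrarily well by infinitely many disjoint blocks of $\alpha$, and likewise for $\beta^\circ$. Let $\mathbb U_0$ be the countable set of letters of $\alpha^\circ$ and $\beta^\circ$. It does not depend on $k_U$.

*Step 2: choosing the kernels.* We claim that the following two properties hold on a dense $G_\delta$ subset of $\mathfrak K$.

- (i) The kernel $\kappa$ is universal.
- (ii) No nonconstant $h\in\mathcal H_\kappa$ attains its maximum at a point of $\mathbb U_0$.

We use the fact that $h$ lies in the unit ball of $\mathcal H_\kappa$ exactly when $\kappa-h\otimes h$ is positive semidefinite [23].

For $g\in C(\mathbb U)$ and $n\ge1$, consider the kernels for which the uniform distance from $g$ to $\mathcal H_\kappa$ is below $1/n$. This set is open, since the distance can be tested on finite combinations of kernel sections. It is dense, since the RKHS of $\kappa+\varepsilon g\otimes g$ contains $g$. Intersecting over $n$ and a countable dense set of functions $g$ gives (i).

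For $u^\circ\in\mathbb U_0$, let $\mathfrak F_{u^\circ,n}$ consist of the kernels whose unit ball contains a function $h$ with

$$h(u^\circ)=\max h\ge\min h+1/n .$$

This set is closed. Indeed, if $\kappa_i\to\kappa$, then the corresponding $h_i$ are uniformly bounded and satisfy

$$|h_i(u)-h_i(u')|^2\le\kappa_i(u,u)-2\kappa_i(u,u')+\kappa_i(u',u').$$

They are therefore equicontinuous, and a uniform subsequential limit witnesses $\kappa\in\mathfrak F_{u^\circ,n}$.

The set also has empty interior. Projecting the compact image of the feature map shows that every kernel is a uniform limit of kernels $\langle\psi(u),\psi(u')\rangle$ with continuous $\psi:\mathbb U\to\mathbb R^r$. Choose $2r$ distinct points $u_i^\pm\ne u^\circ$ close to $u^\circ$. An arbitrarily small continuous change of $\psi$ then achieves

$$\psi(u_i^\pm)=\psi(u^\circ)\pm\varepsilon\mathbf e_i\qquad(i=1,\dots,r)$$

for some $\varepsilon>0$, where the $\mathbf e_i$ are the coordinate vectors. No function $\langle c,\psi\rangle$ with $c\ne0$ is now maximal at $u^\circ$. Thus $\mathfrak F_{u^\circ,n}$ is nowhere dense, and Baire's theorem proves the claim.

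*Step 3: the lower bound.* Let $k_U$ satisfy (i) and (ii). Theorem 1 bounds the infimum above by $\varrho$. Let $G$ have finite rank and $\mathsf E_\infty(G)<\infty$. Apply Lemma 2 with $\eta=0$, and put $\mathcal K=\operatorname{conv}\{A_u:u\in\mathbb U\}$. Fix a relative interior point $A_*$, and use the notation of Lemma 3.

For each $u^\circ\in\mathbb U_0$, the matrix $A_{u^\circ}$ is relatively interior to $\mathcal K$. Otherwise, a linear functional that is nonconstant on $\mathcal K$ would be maximal at $A_{u^\circ}$. Its composition with $u\mapsto A_u$ lies in $\mathbb R+\mathcal H_U$, which contradicts (ii). Consequently, $(A_u-\theta A_*)/(1-\theta)\in\mathcal K$ for all small $\theta$ and all $u$ near $u^\circ$.

Given $\varepsilon>0$, make the following choices in order.

- Choose $\ell$ with $4M^2s_\ell\le\varepsilon/2$.
- Choose $\theta\in(0,1)$ and $\gamma>0$ so that $A_u\in\mathcal K_\theta$ whenever $u$ is within $2\gamma$ of one of the first $\ell$ letters of $\alpha^\circ$ or $\beta^\circ$.
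- Choose $j$ with $4M(1-\theta^\ell)^j\le\varepsilon/2$.
- Choose $L_0$ so that the first $L_0$ letters of $\alpha$ contain $j$ disjoint blocks that are letterwise $\gamma$-close to $\alpha_1^\circ\cdots\alpha_\ell^\circ$, and likewise for $\beta$.

Let $L\ge\max(L_0,2/\gamma)$, and let $w$ be the word from Step 1 for $(L,\Lambda_*)$. Write any word in its cell as $amb$ with $|a|=|b|=L_0$. Its outer letters are within $2/L\le\gamma$ of those prescribed by $\alpha$ and $\beta$. Lemma 3(2) therefore applies, and (3) holds throughout the cell, with $|m|\ge2L-2L_0$.

The sum in (3) is a fixed, uniformly continuous function of the $(L_0,\Lambda_*)$-signature. Hence the oscillation of $A_{w'}$ over the cell is at most $2\varepsilon+o(1)$ as $L\to\infty$. Using $G_w$ as a center in (6), we obtain

$$\varrho-1/L\le\mathsf E_\infty(G)+\|O\|\,\|C\|\,(2\varepsilon+o(1)).$$

Let $L\to\infty$ and then $\varepsilon\to0$. ∎

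## VI. Examples

In this section, $\mathcal Y=C(\mathbb Z)$ and $k_X$ is universal.

### A. An oscillator without fading memory

On $\mathbb X=[0,1]\times\mathbb T\times[-1,1]$ and $\mathbb U=[-1,1]$, with any $\omega\in\mathbb R$, consider

$$r^+=r/2,\qquad\zeta^+=e^{i(\omega+ru)}\zeta,\qquad\xi^+=\tfrac12\sin(\xi+u\operatorname{Re}\zeta).$$

The phase retains its initial value and the effect of early inputs forever, so the system has no fading memory. Under a common input, two trajectories satisfy

$$|\Delta r_k|=2^{-k}|\Delta r_0|,\qquad|\Delta\zeta_k|\le|\Delta\zeta_0|+2|\Delta r_0|,\qquad|\Delta\xi_{k+1}|\le\tfrac12\big(|\Delta\xi_k|+|\Delta\zeta_k|\big).$$

This gives (S). Changing inputs after time $L$ changes $\zeta$ by at most $2^{1-L}$. After $L$ further common inputs, the values of $\xi$ differ by at most $2^{2-L}$. This gives (F). By Theorem 2, every pair of universal kernels yields arbitrarily accurate prediction for all time.

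### B. A controlled rotation

We will twice use the following observation. Let $(\pi_k)$ be a bounded sequence in a complex Hilbert space, and suppose that $\sum_jp_j\pi_{k+j}=0$ for all $k$, where $p(s)=\sum_jp_js^j$ is a polynomial. Multiplying by $\lambda^{-k}$ and averaging shows that

$$|\lambda|=1,\quad p(\lambda)\ne0\quad\Longrightarrow\quad\frac1n\sum_{k<n}\lambda^{-k}\pi_k\to0. \tag{7}$$

Let $\mathbb X=\mathbb T$, $\mathbb U=[0,1]$ and $f(\zeta,u)=e^{iu}\zeta$. Let $k_X$ be a Gaussian kernel. Write $\phi_n=\int_{\mathbb T}\phi_X(\zeta)\zeta^{-n}d\zeta$, with normalized measure, and put $\varrho_0^2=\sum_{n\ne0}\|\phi_n\|^2>0$.

**Proposition 1.** For this system, $\varrho=\varrho_0$. The infimum of $\mathsf E_\infty$ over all finite-rank models is $\varrho$ for a Gaussian control kernel. It is zero for the Laplace control kernel $e^{-|u-u'|}$.

*Proof.* By rotation invariance and Parseval's identity, $\|\phi_X(\zeta)-\phi_0\|=\varrho_0$ for every $\zeta$. The center $Dy=\langle y,\phi_0\rangle$ gives $\varrho\le\varrho_0$.

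Let $k_U$ be Gaussian, and let $G$ have finite rank and finite error. Functions in the Gaussian RKHS extend to real-analytic functions on $\mathbb R$ that vanish at infinity. So the matrix $\tilde A_u$ from (1) extends analytically and has a limit $\tilde A_\infty$ as $u\to\infty$. For $n\ne0$, the function $\det(e^{inu}I-\tilde A_u)$ is not identically zero. Otherwise, every point of $\mathbb T$ would be an eigenvalue of $\tilde A_\infty$. We can therefore choose $u\in[0,1]$, with $u/2\pi$ irrational, at which none of these determinants vanishes.

Let $\pi_k\in\mathcal H_X$ represent the functional $y\mapsto(G_{u^k}y)(1,0)$, where $u^k$ is the constant word of length $k$. The residuals $\phi_X(e^{iku})-\pi_k$ have norm at most $\mathsf E_\infty(G)$. By Cayley–Hamilton, (7) and equidistribution, their averages against $e^{-inku}$ converge to $\phi_n$ for every $n\ne0$. Bessel's inequality gives $\mathsf E_\infty(G)\ge\varrho_0$. Together with Theorem 1, this proves the first two claims.

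The Laplace RKHS is the Sobolev space $H^1[0,1]$, which contains every $\cos nu$ and $\sin nu$. Let $Cy$ be the real Fourier coefficients of a Fejér mean of $y$. Let $A_u$ be the orthogonal matrix by which the rotation acts on these coefficients. Choose $O$ to approximate the map that sends a coefficient vector to its trigonometric polynomial composed with $f$. Fejér means converge uniformly on the unit ball of $\mathcal H_X$, which is relatively compact in $C(\mathbb T)$. Hence $\sup_w\|T_w-OA_wC\|$ can be made arbitrarily small. Apply Lemma 1 with $\eta=0$. ∎

Two standard universal kernels thus give different optimal errors among all finite-rank models. The lower bound $\varrho$ therefore needs some restriction, such as a margin or genericity. By Theorem 1, every Laplace model with error below $\varrho$ has unbounded rollouts under arbitrarily small errors in the lifted input.

### C. A stable system that no control kernel can capture

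On $\mathbb X=[0,2]\times\mathbb T$ and $\mathbb U=[0,1]$, consider

$$\xi^+=\xi/2+u,\qquad\zeta^+=e^{iu\xi}\zeta .$$

Under a common input, $|\Delta\xi_k|=2^{-k}|\Delta\xi_0|$ and $|\Delta\zeta_k|\le|\Delta\zeta_0|+2|\Delta\xi_0|$. So (S) holds.

**Proposition 2.** There is $c>0$, depending only on $k_X$, such that $\mathsf E_\infty(G)\ge c$ for every control kernel and every finite-rank $G$.

*Proof.* Choose $y_1,y_2\in\mathcal H_X$ with $|y_1+iy_2-\zeta|\le1/4$ on $\mathbb X$, and put $c=\tfrac12(\|y_1\|+\|y_2\|)^{-1}$. Suppose that $\mathsf E_\infty(G)<c$. The model then predicts $\zeta$ within $3/4$ at all times.

Fix $k\ge2$ and put $t=2^{-k}$. The word $(1,0,\dots,0)$ of length $k$ fixes $\xi_*=2t/(1-t)$. From this value, it multiplies $\zeta$ by

$$\Theta(t)=\exp\big(2it/(1-t)\big).$$

Start from $(\xi,\zeta,u_0)=(2\xi_*,1,0)$ and repeat the word $n$ times. The predictions $\pi_n$ satisfy $|\pi_n-\Theta(t)^n|\le3/4$. By (7) and Cayley–Hamilton, $\Theta(t)$ is an eigenvalue of $\tilde A_1\tilde A_0^{k-1}$, with the matrices of (1). Thus

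$$\sum_{j=0}^rp_j(k)\,\Theta(2^{-k})^j=0\qquad(k\ge2), \tag{8}$$

where the $p_j(k)$ are the coefficients of the characteristic polynomial and $p_r=1$. By the Jordan form of $\tilde A_0$, for large $k$ each $p_j(k)$ is a finite linear combination of terms $k^m\mu^k$ with $\mu\in\mathbb C\setminus\{0\}$.

Insert the Taylor series of $\Theta^j$ at zero into (8). This gives a series of terms $k^m(\mu2^{-l})^k$ with $l\ge0$. We claim that all its coefficients vanish once like terms are collected. For any $\gamma>0$, only finitely many terms have a base of modulus above $\gamma$. The others sum to $O(k^{m_0}\gamma^k)$ for a fixed $m_0$. By (8), the finite part obeys the same bound. Its rational generating function therefore has no pole of modulus below $1/\gamma$, so its coefficients vanish. Letting $\gamma\to0$ proves the claim.

Now keep only the terms with $m=0$ whose base is an integer power of two. They come from the terms of the $p_j$ with the same two properties. We obtain Laurent polynomials $q_j$, with $q_r=1$, such that

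$$\sum_{j=0}^rq_j(t)\,\Theta(t)^j=0\qquad(t\in\mathbb C,\ 0<|t|<1).$$

Roots of monic polynomials of fixed degree with bounded coefficients are bounded. So $\Theta(t)$ stays bounded as $t\to1$ within the disc. But $t/(1-t)$ maps the disc onto the half-plane $\{\operatorname{Re}s>-1/2\}$, and $t\to1$ as $s\to\infty$. Since $|e^{2is}|$ is unbounded along the negative imaginary axis, this is a contradiction. ∎

## VII. Conclusion

We extended the arbitrary-accuracy theorem for control Koopman operators from one step to all horizons, with a matching lower bound. For universal kernels, one finite-rank model can be arbitrarily accurate on a prescribed finite horizon while its error for all time stays arbitrarily close to the memory radius. This radius is optimal among finite-rank models with a margin, and among all finite-rank models for a generic control kernel. In the supremum norm, it vanishes exactly for incrementally stable systems that forget the middle of their input sequences.

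Two questions remain open. The first is the rank and the amount of data needed to approach $\varrho$. The second is the optimal error without a margin for a prescribed control kernel, which by Proposition 1 is not determined by universality alone.
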